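# ETH-Tight Bounds for Anti-Coordination Games with Many Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kun, Powers and Reyzin proved that two equilibrium problems for network anti-coordination games are NP-complete: deciding whether a graph has a strictly stable $k$-coloring, and deciding whether a directed graph has a stable $k$-coloring. Assuming the Exponential Time Hypothesis (ETH), we determine the running time of both problems up to a constant factor in the exponent. On $n$ vertices it is $\min(k,n/k)^{\Theta(n)}$, whenever $2\le k\le n/4096$ and $k$ is a constant or a regularly growing function of $n$. In particular, under ETH the optimal base of the exponential grows polynomially with a fixed $k$, and neither problem can be solved in time $n^{o(n)}$ when $k$ is part of the input. Proper coloring, by comparison, takes time $2^n n^{O(1)}$ for every $k$. The lower bounds hold for unweighted graphs without parallel edges, and the best previous bound was $2^{\Omega(n)}$.

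## 1 Introduction

In a network anti-coordination game, every vertex of a graph picks one of $k$ colors and wants to share it with as few neighbors as possible. A pure equilibrium is called a stable coloring, and a strict equilibrium is called a strictly stable coloring. Kun, Powers and Reyzin [12] showed that a stable coloring of an undirected graph can always be found in polynomial time. They also showed that existence becomes NP-complete, for every $k\ge2$, if we ask for strictness or allow directed edges.

NP-completeness does not say what an additional color costs. Exhaustive search examines $k^n$ colorings, but for many coloring problems the dependence on $k$ can be removed. Proper colorings, domatic partitions and majority colorings of digraphs [11] can all be found in time $2^n n^{O(1)}$, however many colors there are [1]. The reason is that each color class can be checked on its own.

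An equilibrium condition is different, because a vertex compares its own class with the others. In this paper we show that, under ETH, these comparisons rule out any running time $C^n$ with $C$ independent of $k$. A comparison involves a number between $0$ and $n/k$, so it carries about $\log(n/k)$ bits, while the color of a vertex carries $\log k$ bits. The smaller of the two quantities turns out to determine the complexity.

### 1.1 Previous work

The closest result is due to Jain, Stephan and Tang [9], who study strictly stable colorings under the name *strictly unfriendly $k$-partitions*. Under ETH they prove a lower bound of the form $2^{\delta n}$, with the same $\delta>0$ for every fixed $k\ge2$. They suggest that the complexity may be essentially independent of $k$, and ask whether their constant is optimal. For directed graphs, work following [12] has concentrated on approximate equilibria; see D'Ascenzo et al. [6].

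Superexponential lower bounds in the number of vertices are known for a few other problems. These include channel assignment (Socała [14]), graph homomorphism and subgraph isomorphism (Cygan et al. [5]), and multicoloring (Bonamy et al. [2]). Those problems involve large edge weights, a second graph, or a set of colors at each vertex. From [2,5] we borrow the grouping of a sparse instance into pieces of logarithmic size. We also use the coin-weighing families of Lindström [13] and of Cantor and Mills [3]. The idea of using them to compress constraints in an ETH reduction is due to Bonamy et al., and was developed by Knop et al. [10].

Hanaka and Lampis [7] prove tight ETH bounds, in terms of width and degree, for Nash stability in weighted hedonic games. Their main reduction uses the stability of one player to check many equalities at once, as ours does. However, it uses exponentially large weights and a gadget for each clause, so it gives no superexponential bound in the number of players. We must work without weights and with far fewer vertices than clauses.

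Our gadgets adapt three devices from [12]: low-degree vertices that force colors, large sets of neighbors that exclude colors, and directed triangles that destroy stability.

### 1.2 Results

Write $\mu=\min(k,n/k)$. We prove the following statements, of which the second and third are the main ones. In those two, $2\le k\le n/4096$, and $k$ is a constant or a function of $n$ that is regular in the sense of Section 2.

1. *For $2\le k\le n$, both problems can be solved in time $\min(k,\,2\lceil n/k\rceil)^n\,n^{O(1)}$.*
   For $k\le n/2$ this is $\mu^{O(n)}$.

2. *Under ETH, there is a constant $\gamma>0$, independent of $k$, such that the existence of a strictly stable $k$-coloring of an undirected graph cannot be decided in time $O(\mu^{\gamma n})$.*
   For fixed $k$, the optimal base therefore lies between $k^\gamma$ and $k$. So under ETH the complexity does depend on $k$, and the constant in [9] is not optimal for large $k$.

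3. *Under ETH, the same lower bound holds for stable $k$-colorings of directed graphs.*
   Thus, under ETH, both problems take time $n^{\Theta(n)}$ at $k=\lceil\sqrt n\,\rceil$, and return to $2^{\Theta(n)}$ at $k=\lfloor n/4096\rfloor$.

## 2 Preliminaries

Graphs are unweighted and have no loops or parallel edges. A directed graph may contain both $(u,v)$ and $(v,u)$. We write $N(v)$ for the set of neighbors of $v$, meaning out-neighbors in the directed case. Logarithms are to base 2.

Given a **coloring** $c:V\to\{1,\dots,k\}$ and a set $S\subseteq V$, let $\#_i(S)$ be the number of vertices of $S$ with color $i$, and let $d_i(v)=\#_i(N(v))$. A vertex $v$ is **stable** if
$$d_{c(v)}(v)\le d_i(v)\qquad\text{for all } i\ne c(v),$$
and **strictly stable** if all these inequalities are strict. A coloring is (strictly) stable if every vertex is.

**Vertices of degree $k-1$.** Suppose that $|N(v)|=k-1$. Then some color is missing from $N(v)$. Also, a strictly stable vertex must see every color other than its own. This gives two facts about such a vertex.

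- **(F1)** It is stable if and only if no vertex of $N(v)$ has color $c(v)$.
- **(F2)** It is strictly stable if and only if the $k$ vertices of $N(v)\cup\{v\}$ have distinct colors.

**The number of colors.** We call a function $k=k(n)$ **regular** if it is computable in time $n^{O(1)}$ and, for all large $n$,
$$2\le k(n)\le n/2^{12}\qquad\text{and}\qquad k(n)\le k(n+1)\le 2k(n).$$
Examples are the constants $k\ge2$, $\lceil\log n\rceil$, $\lceil n^a\rceil$ for rational $0<a<1$, and $\lfloor n/2^{12}\rfloor$.

**Sparse formulas.** ETH states that, for some $\varepsilon>0$, 3-SAT cannot be solved in time $O(2^{\varepsilon\nu})$, where $\nu$ is the number of variables. By the sparsification lemma [8], the same then holds with the number of clauses in place of $\nu$.

Call a CNF formula **sparse** if each clause has one to three literals, on distinct variables, and each variable occurs in one to three clauses. We can make a 3-CNF formula sparse by replacing the occurrences of each repeated variable with copies linked by a cycle of implications. This multiplies the number of clauses by at most four. Hence ETH gives a constant $\varepsilon>0$, fixed from now on, such that satisfiability of sparse formulas with $m$ clauses cannot be decided in time $O(2^{\varepsilon m})$.

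## 3 An algorithm for many colors

We begin with the upper bound. Once we know how many neighbors of its own color each vertex has, the color classes can be checked separately.

**Proposition 1.** *For $2\le k\le n$, the existence of a stable or strictly stable $k$-coloring of an $n$-vertex graph, directed or not, can be decided in time $\min(k,\,2\lceil n/k\rceil)^n\,n^{O(1)}$.*

*Proof.* Exhaustive search gives the bound $k^n n^{O(1)}$. For the other bound, note that a stable vertex satisfies $d_{c(v)}(v)\le\lfloor (n-1)/k\rfloor$. Enumerate the $\lceil n/k\rceil^n$ functions $\theta:V\to\{0,\dots,\lfloor (n-1)/k\rfloor\}$.

Call a set $X\subseteq V$ *good* for $\theta$ if $|N(v)\cap X|=\theta(v)$ for all $v\in X$, and $|N(v)\cap X|\ge\theta(v)$ for all $v\notin X$. For the strict problem, make the last inequality strict. A coloring is (strictly) stable exactly when, for some $\theta$, all $k$ of its classes are good, including any empty ones.

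Given a family of subsets of an $n$-element set, with membership testable in polynomial time, one can decide in time $2^n n^{O(1)}$ whether the set is a disjoint union of $k$ members [1]. We apply this to the good sets of each $\theta$. $\square$

## 4 Tally systems

To match Proposition 1, we must encode a formula with $m$ clauses using only $O(m/\log\mu)$ vertices. We first carry out this compression for an intermediate problem.

A **tally system** has positive integer parameters $r$ and $D$, a set $L=\{1,\dots,r\}$ of left colors, and a set $R=\{r+1,\dots,2r\}$ of right colors. It consists of the following.

- A set of **items**, partitioned into **blocks** of size $r$. Each block is either left or right.
- A list of **tests** $e=(i_e,j_e,U_e,S_e)$. Here $i_e\in L$, $j_e\in R$ and $S_e\subseteq U_e$. The set $U_e$ is the union of $u_e$ left blocks and $u_e$ right blocks, where $1\le u_e\le D$.

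For a left block $Q$ and a color $i\in L$, let $\lambda(Q,i)$ be the number of tests with $i_e=i$ and $Q\subseteq U_e$. We require that $\lambda(Q,i)\le D$.

A coloring of the items is **rainbow** if it maps each left block bijectively to $L$ and each right block bijectively to $R$. A **solution** is a rainbow coloring with $\#_{i_e}(S_e)=\#_{j_e}(S_e)$ for every test $e$.

Call $S_e$ and $U_e\setminus S_e$ the two **halves** of $e$. In a rainbow coloring we have $\#_{i_e}(U_e)=\#_{j_e}(U_e)=u_e\le D$. So a rainbow coloring is a solution if and only if
$$\#_{i_e}(S)\le\#_{j_e}(S)\qquad\text{for every test $e$ and both halves $S$ of $e$.}\tag{1}$$

Finally, a system with $I$ items and $t$ tests **fits** $(n,k)$ if
$$2r+3\le k\qquad\text{and}\qquad 4I+8t+8k(D+1)\le n.$$
Sections 5 and 6 turn such a system into a game with $n$ vertices and $k$ colors.

In our encoding, a color stores information in the position it occupies within a block. Different colors compete for these positions. The first lemma shows that half of the colors can nevertheless store $\frac12\log r$ bits each, independently of one another.

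**Lemma 1.** *Let $q\ge2$ be a power of two, and let $g=q^2/2$. There are maps $\pi_1,\dots,\pi_g:\mathbb F_q^2\to\mathbb F_q$, computable in time $q^{O(1)}$, with the following property. For all $a_1,\dots,a_g\in\mathbb F_q$ there are distinct points $x_1,\dots,x_g$ with $\pi_h(x_h)=a_h$ for every $h$.*

*Proof.* Choose slopes $\sigma_1,\dots,\sigma_g$ so that each element of $\mathbb F_q$ is used $q/2$ times, and put $\pi_h(y,z)=z-\sigma_h y$. We need distinct representatives for the lines $\pi_h^{-1}(a_h)$.

Suppose that a set $J$ of indices uses $d$ different slopes. Then $|J|\le dq/2$. Two lines of different slopes share one point, and $d\le q$. So the lines indexed by $J$ cover at least
$$dq-\binom d2\ge dq/2\ge |J|$$
points, and Hall's theorem applies. $\square$

The second lemma lets one test do the work of logarithmically many equalities. It is a form of the classical coin-weighing theorem [3,13]. For completeness we prove it with a standard recursion (see [4]).

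**Lemma 2.** *Let $s\ge0$, and let $W$ be a set of size at most $w_s=(s+2)2^{s-1}$. In time $2^{O(s)}$ one can construct at most $2^{s+1}$ nonempty subsets of $W$ such that any function $W\to\{-1,0,1\}$ with sum zero on each of them is identically zero.*

*Proof.* Define
$$M_0=(1),\qquad M_{s+1}=\begin{pmatrix}M_s&M_s&\mathrm{Id}\\ M_s&-M_s&0\end{pmatrix}.$$
Then $M_s$ has $2^s$ rows and $w_s$ columns. We claim that its kernel contains no nonzero vector with entries in $\{-1,0,1\}$. This is clear for $M_0$.

Suppose that $M_{s+1}(x,y,z)^{\mathsf T}=0$ for a vector with such entries. Adding the two block rows gives $2M_sx+z=0$, so the entries of $z$ are even, and hence zero. Then $M_sx=M_sy=0$, and the claim follows by induction.

Identify $W$ with a set of columns of $M_s$. For each row, take the positions in $W$ of its entries $+1$ as one subset, and those of its entries $-1$ as another. Discard empty subsets. A function with sum zero on all these subsets, extended by zeros, lies in the kernel of $M_s$. $\square$

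**Lemma 3.** *Suppose that $\mu=\min(k,n/k)\ge2^{12}$ and $n\log\mu\ge6144\,m$. Given a sparse formula $\varphi$ with $m$ clauses, one can construct in time $n^{O(1)}$ a tally system that fits $(n,k)$ and has a solution if and only if $\varphi$ is satisfiable.*

*Proof.* Set
$$s=\lfloor(\log\mu)/12\rfloor,\qquad q=8^s,\qquad r=q^2,\qquad g=r/2,\qquad D=6s2^s.$$

*Groups and wires.* Split the variables of $\varphi$, of which there are at most $3m$, into at most $\lceil3m/s\rceil$ *groups* of size at most $s$. Split the clauses into $\lceil m/s\rceil$ groups in the same way.

A *state* of a variable group is a truth assignment to its variables. A state of a clause group chooses, separately for each of its clauses, an assignment to the variables of that clause which satisfies it. Each group has between $1$ and $7^s\le q$ states. For each group $\Gamma$, fix a surjection $f_\Gamma$ from $\mathbb F_q$ onto its states.

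A *wire* is a pair consisting of a variable and a clause containing it. Its two *ends* are the group of the variable and the group of the clause. There are at most $3m$ wires, and each group is an end of at most $3s$ of them. A state of either end gives the wire a bit, namely the value it assigns to the variable (within that clause, for a clause group). The formula is satisfiable exactly when states can be chosen so that every wire gets the same bit from both ends.

*Blocks.* Each block is a copy of $\mathbb F_q^2$. Assign the variable groups to left blocks and the clause groups to right blocks, with $g$ groups per block, except possibly in the last block of each side. The number of items is
$$I\le r\left(\frac{4m}{sg}+2\right)=\frac{8m}{s}+2r.$$

The $h$th group $\Gamma$ of a block $Q$ *owns* color $h$ if $Q$ is left, and color $r+h$ if $Q$ is right. For this group, an item $x\in Q$ *represents* the state $f_\Gamma(\pi_h(x))$. A rainbow coloring gives $\Gamma$ the state represented by the unique item of $Q$ that has the color owned by $\Gamma$.

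Every choice of states for all the groups arises from some rainbow coloring. Indeed, in each block Lemma 1 places the owned colors on suitable distinct items, and the remaining colors fill the remaining items.

*Tests.* Each wire shares an end with at most $6s-2$ others. Greedily give the wires labels from $\{1,\dots,6s\}$, so that wires sharing an end have different labels. The *type* of a wire is the triple $(i,j,\ell)$, where $i\in L$ and $j\in R$ are the colors owned by its ends and $\ell$ is its label. There are at most $6sg^2$ types.

Two wires of the same type have different variable groups, and these groups own the same color. They therefore lie in different left blocks. The same holds on the right.

Split the wires of each type into *bundles* of size $w_s$, allowing one smaller bundle per type. Apply Lemma 2 to each bundle. For each resulting subset $A$ of a bundle of type $(i,j,\ell)$, create a test $(i,j,U,S)$ as follows.

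- The set $U$ is the union of the $2|A|$ distinct blocks that hold the ends of the wires in $A$.
- For each wire $\omega\in A$ and each end $\Gamma$ of $\omega$, the set $S$ contains those items in the block of $\Gamma$ that represent a state of $\Gamma$ giving $\omega$ the bit $1$.

We have $|A|\le w_s\le D$. A test counted by $\lambda(Q,i)$ comes from a bundle containing a wire of the group that owns color $i$ in $Q$. Hence $\lambda(Q,i)\le3s\cdot2^{s+1}=D$, and we have a tally system. Its number of tests is
$$t\le2^{s+1}\left(\frac{3m}{w_s}+6sg^2\right)\le\frac{12m}{s}+3s\,2^{13s}.$$

*Correctness.* Fix a rainbow coloring. Let $\alpha_\omega$ and $\beta_\omega$ be the bits that a wire $\omega$ gets from its variable group and its clause group. Color $i$ occurs only in left blocks and color $j$ only in right blocks. So the test made from $A$ has
$$\#_i(S)-\#_j(S)=\sum_{\omega\in A}(\alpha_\omega-\beta_\omega).$$
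By Lemma 2, all tests hold if and only if $\alpha_\omega=\beta_\omega$ for every wire. Since every choice of states arises from a rainbow coloring, the system has a solution if and only if $\varphi$ is satisfiable.

*Size.* We have $s\ge1$ and $2^{12s}\le k\le n/2^{12s}$. It follows that $2r+3\le8r\le k$ and $24s\,2^{13s}\le4Dk$. Also $s\ge(\log\mu)/24$, so $m/s\le n/256$. Using $D\le2^{4s}$, we obtain
$$4I+8t+8k(D+1)\le\frac{128m}{s}+(12D+9)k\le\frac n2+2^{8s}k\le n.$$
Thus the system fits $(n,k)$. The construction takes time polynomial in $m$ and $2^s$, and hence in $n$. $\square$

**Proposition 2.** *Assume ETH, and let $\gamma_0=\varepsilon/2^{15}$. Let $k$ be regular, with $k(n)\ge2^{12}$ for all large $n$. Then no algorithm, given $n$ and a tally system that fits $(n,k(n))$, decides in time $O(\mu^{\gamma_0n})$ whether the system has a solution.*

*Proof.* Put $F(n)=n\log\mu(n)$. For all $n$ from some $n_0$ on, we have $\mu(n)\ge2^{12}$ and $\mu(n+1)\le2\mu(n)$. Hence $F(n)\ge12n$ and $F(n+1)\le4F(n)$.

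Given a sparse formula with $m$ clauses, take the least $n\ge n_0$ with $F(n)\ge6144\,m$. For large $m$ we have $n_0<n\le512\,m$, and so $F(n)\le4F(n-1)<2^{15}m$. Lemma 3 and the supposed algorithm would then decide the formula in time
$$m^{O(1)}+O\big(2^{\gamma_0F(n)}\big)=O(2^{\varepsilon m}),$$
contrary to the choice of $\varepsilon$. $\square$

## 5 Strictly stable colorings

We now realize tally systems as undirected graphs. Each inequality in (1) becomes the strict stability of a single vertex. The difficulty is that this vertex also influences the items it inspects, while those items must remain free to take any rainbow coloring. We cancel the influence exactly, using extra vertices that are shared among many blocks.

**Theorem 1.** *Assume ETH. There is a constant $\gamma>0$ such that, for every regular $k$, no algorithm decides in time $O(\min(k,n/k)^{\gamma n})$ whether an $n$-vertex undirected graph has a strictly stable $k(n)$-coloring.*

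*Proof.* A regular function is eventually nondecreasing, so one of two cases applies.

*1) $k(n)\ge2^{12}$ for all large $n$.* Take a tally system that fits $(n,k)$. We build in polynomial time a graph on exactly $n$ vertices that has a strictly stable $k$-coloring if and only if the system has a solution. Proposition 2 then gives the result for any $\gamma\le\gamma_0$.

Call $2r+1$, $2r+2$ and $2r+3$ the *spare* colors. Every vertex other than an item will have an *intended* color.

- **Base.** Take a clique $b_1,\dots,b_k$, where $b_h$ has intended color $h$.
- **Palette.** For each color $h$, take a set $P_h$ of $D+1$ vertices with intended color $h$. Join each of them to every base vertex except $b_h$.
- **Items.** Make each block a clique. Join each left block completely to $P_h$ for all $h\notin L$, and each right block completely to $P_h$ for all $h\notin R$.
- **Test vertices.** For each test $e$ and each half $S$ of $e$, take a vertex $v_{e,S}$ with intended color $i_e$. Join it to all of $S$, to one vertex of $P_{j_e}$, and to all of $P_h$ for $h\notin\{i_e,j_e\}$.
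- **Ballast.** Split the left blocks into batches of $D$ blocks, allowing one smaller batch. For each batch and each $i\in L$, take $D$ vertices with intended color $i$, and join them to all of $P_h$ for $h\ne i$. Join each block $Q$ of the batch completely to $D-\lambda(Q,i)$ of these vertices.
- **Guards.** For each palette, test or ballast vertex $p$, with intended color $i$, choose two spare colors different from $i$. For each chosen color $a$, take a guard with intended color $a$. Join it to $p$ and to all $b_h$ with $h\notin\{i,a\}$.
- **Base guards.** For $a=1,2,3$, take a guard with intended color $a$, joined to all $b_h$ with $h\ne a$.

There are at most $I/r$ left blocks, and hence at most $rD\,(I/(rD)+1)\le I+k(D+1)$ ballast vertices. The total number of vertices is therefore at most
$$k+3+I+3\big(2t+I+2k(D+1)\big)\le4I+6t+8k(D+1)\le n.$$
Add copies of the first base guard until there are exactly $n$ vertices.

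The next lemma describes the colorings that respect the intended colors.

**Lemma 4.** *Suppose that every vertex other than the items has its intended color. Then the coloring is strictly stable if and only if its restriction to the items is a solution.*

*Proof.* Let $x$ be an item in a left block $Q$. If $Q\subseteq U_e$, then $x$ is adjacent to exactly one of the two test vertices of $e$. Otherwise it is adjacent to neither. So for each $h\in L$, it sees $\lambda(Q,h)$ test vertices and $D-\lambda(Q,h)$ ballast vertices of color $h$. Hence
$$d_h(x)=D+\#_h(Q\setminus\{x\})\quad(h\in L),\qquad d_h(x)\ge D+1\quad(h\notin L).$$
Test vertices have left colors, so for an item $x$ in a right block $Q$ we have
$$d_h(x)=\#_h(Q\setminus\{x\})\quad(h\in R),\qquad d_h(x)\ge D+1\quad(h\notin R).$$

In both cases, the $r-1$ vertices of $Q\setminus\{x\}$ miss some color of the side of $Q$. So $x$ can be stable only if it takes such a color. If all items are stable, their coloring is therefore rainbow. Conversely, the same formulas show that in a rainbow coloring all items are strictly stable.

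Now assume that the coloring of the items is rainbow. A test vertex $v=v_{e,S}$ has guards of spare colors, so
$$d_{i_e}(v)=\#_{i_e}(S)\le D,\qquad d_{j_e}(v)=\#_{j_e}(S)+1,$$
and $d_h(v)\ge D+1$ for every other color $h$. Thus $v$ is strictly stable exactly when $\#_{i_e}(S)\le\#_{j_e}(S)$. By (1), all test vertices are strictly stable exactly when the coloring of the items is a solution.

All remaining vertices are strictly stable whenever the coloring of the items is rainbow. A ballast vertex sees its own color once in each of at most $D$ blocks, and nowhere else, while it sees every other color at least $D+1$ times. A base vertex, palette vertex or guard has no neighbor of its own color and has a neighbor of every other color. $\square$

By Lemma 4, a solution extends to a strictly stable coloring. Conversely, take any strictly stable coloring. Every guard has degree $k-1$, so (F2) applies to it. Any two base vertices are adjacent to a common base guard, and hence have different colors. Rename the colors so that $c(b_h)=h$.

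Let $p$ be a palette, test or ballast vertex with intended color $i$, and let $a,a'$ be its two chosen spare colors. Its guards force
$$c(p)\in\{i,a\}\cap\{i,a'\}=\{i\}.$$
By (F2) again, every guard has its intended color. Lemma 4 now shows that the system has a solution.

*2) $k(n)$ is eventually a constant below $2^{12}$.* Here $\mu^{\gamma n}\le2^{12\gamma n}$, so a single-exponential bound suffices. By [9, Theorem 3], ETH gives a constant $\delta>0$ such that the problem has no $O(2^{\delta n})$ algorithm for any fixed $k\ge2$.

Taking $\gamma=\min(\gamma_0,\delta/12)$ covers both cases. $\square$

## 6 Stable colorings in directed graphs

Replacing each edge by two opposite arcs extends Theorem 1 to strictly stable colorings of directed graphs. Stable colorings need a separate construction, since (F2) is no longer available. On the other hand, a test vertex can now inspect items without influencing them, so no ballast is needed.

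**Theorem 2.** *Assume ETH. There is a constant $\gamma>0$ such that, for every regular $k$, no algorithm decides in time $O(\min(k,n/k)^{\gamma n})$ whether an $n$-vertex directed graph has a stable $k(n)$-coloring.*

*Proof.* We take $\gamma=\gamma_0$ and use the same two cases.

Both constructions start from base vertices $b_1,\dots,b_k$, with all arcs between them, and palette sets $P_1,\dots,P_k$. Each vertex of $P_h$ points to every base vertex except $b_h$. By (F1), all these vertices are stable exactly when, after renaming the colors, $b_h$ and all of $P_h$ have color $h$ for every $h$. We assume this below.

*1) $k(n)\ge2^{12}$ for all large $n$.* Take a tally system that fits $(n,k)$, and let $|P_h|=D+1$. Add the following vertices.

- **Items.** Each item points to the other items of its block. It also points to all $b_h$ with $h\notin L$ if the block is left, and to all $b_h$ with $h\notin R$ if the block is right.
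- **Test vertices.** For each test $e$ and each half $S$, a vertex $v_{e,S}$ points to all of $S$ and to all of $P_h$ for $h\notin\{i_e,j_e\}$.
- **Triangles.** For each $v_{e,S}$, take a directed triangle. Each of its vertices also points to $v_{e,S}$ and to all $b_h$ with $h\notin\{j_e,2r+1,2r+2\}$.

This gives $k+k(D+1)+I+8t\le n$ vertices. Pad to exactly $n$ with isolated vertices, which are always stable.

Items have out-degree $k-1$. By (F1), they are all stable exactly when their coloring is rainbow. In that case a test vertex $v=v_{e,S}$ has
$$d_{i_e}(v)=\#_{i_e}(S)\le D,\qquad d_{j_e}(v)=\#_{j_e}(S),$$
and $d_h(v)\ge D+1$ for every other color $h$. So $v$ can be stable only with color $i_e$ or $j_e$. It is stable with color $i_e$ exactly when $\#_{i_e}(S)\le\#_{j_e}(S)$.

The triangle vertices also have out-degree $k-1$. If $v$ has color $j_e$, then (F1) requires its triangle to be properly colored with the two colors $2r+1$ and $2r+2$, which is impossible. If $v$ has color $i_e$, we make the triangle stable by coloring it $j_e$, $2r+1$, $2r+2$.

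A stable coloring therefore exists exactly when some rainbow coloring satisfies (1). Proposition 2 completes this case.

*2) $k(n)$ is eventually a constant below $2^{12}$.* It suffices to give a reduction of linear size. Take a sparse formula with $m$ clauses, and let $|P_h|=3$. Every vertex below points to all of $P_3,\dots,P_k$, in addition to the arcs listed.

- For each variable, take two literal vertices $x$ and $\bar x$, with an arc $(\bar x,x)$.
- For each clause with $\ell$ literals, take a vertex $y$ that points to these literals and to $\ell-1$ vertices of $P_1$.
- For each such $y$, take a directed triangle $z_1\to z_2\to z_3\to z_1$. The vertex $z_1$ also points to $y$ and to one vertex of $P_2$.

Each of these vertices has at most five listed out-neighbors. It therefore sees one of the colors $1,2$ at most twice, and sees each color $h\ge3$ at least three times. So it is stable exactly when it takes a least frequent color among $1$ and $2$.

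Read color $1$ as true. The vertex $x$ may take either color, and $\bar x$ takes the other. The vertex $y$ takes color $2$ if its clause is satisfied, and color $1$ otherwise.

If $y$ has color $1$, its effect on $z_1$ cancels that of the vertex in $P_2$. Each vertex of the triangle must then differ from its successor, which is impossible with two colors. If $y$ has color $2$, then coloring $z_1,z_2,z_3$ with $1,1,2$ makes the triangle stable.

Thus a stable coloring exists exactly when the formula is satisfiable. The graph has between $m$ and $10m+4k$ vertices. The supposed algorithm would decide the formula in time $m^{O(1)}+O(2^{120\gamma_0m})=O(2^{\varepsilon m})$, a contradiction. $\square$

## 7 Discussion and open problems

Under ETH, and for every regular $k$, the two NP-complete problems of [12] take time $\min(k,n/k)^{\Theta(n)}$. Up to a constant factor in the exponent, it is optimal to guess the color of every vertex when $k\le\sqrt n$, and to guess its payoff when $k\ge\sqrt n$.

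We have not optimized the constants, and the best exponent for a large fixed $k$ is not determined here. Our lower bounds also do not cover $k>n/4096$, where Proposition 1 gives a single-exponential algorithm. Finally, our graphs contain large cliques. It would be interesting to know whether the superexponential bound survives in triangle-free graphs, or in tournaments for the directed problem.
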